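# Exact accuracy limits for linear secondary frequency control with uncertain turbine gains and unknown time constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed averaging dynamic output control (DADOC) scheme of Kasis, Monshizadeh and Lestas can restore the frequency without knowing the turbine time constants, but it must be given the static gain of every turbine. We ask what can be achieved when these gains are known only to within a relative error $\pm\delta$. We study linearized lossless networks with $m$ generators, in which only lower bounds on the damping are known. We allow every finite-dimensional linear time-invariant controller, centralized or not, that is stabilizing for all cascades of turbine lags, and we determine the infimum of the normalized worst-case steady state frequency error. With frequency measurements it is $(1+\delta)/2$. With frequency and generation measurements it is $\delta$ if inertias and lines are arbitrary, and a DADOC scheme attains this value. It falls to $\delta^2$ if $m\ge2$ and bounds on inertia and reactance are known. If demand is also measured it is $(\delta/(2-\delta))^m$. Without demand measurements and for $m\geq2$, the product of the worst-case frequency error and the worst-case spread of marginal costs is at least $\delta^2/18$. This is sharp up to the constant when inertia and reactance are bounded.

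## I. Introduction

**Motivation:** Secondary frequency control usually relies on integral action. An integrator tolerates unknown turbine gains, but it has to be slow compared with the turbines. The DADOC scheme of [1] has the opposite character. Its stability conditions for first and second order turbines [1, Lemmas 2 and 3] involve no time constants, inertias or line parameters. This is made possible by a term $p^M_j-K_ju_j$, which compares measured generation with the output predicted from the static gain $K_j$. If the controller has the wrong $K_j$, this term does not vanish at equilibrium and a frequency offset generally remains.

Static gains are never known exactly. It is therefore natural to ask how large the offset must be, whether another controller could avoid it, and how much each of the measurements compared in [1, Table I] helps.

**Literature survey:** Distributed averaging proportional-integral (DAPI) control [2] measures only frequency. For a general stable power system, it is stabilizing and optimal once its gain is below a threshold that depends on the plant [3]. Turbine dynamics have also been handled using internal turbine states [4] or demand measurements [5]. Measured generation and estimates of the power imbalance are used in [6], [7]. Exact regulation of uncertain minimum-phase plants by parallel actuators is studied in [8], and sufficient conditions for plug and play stability are given in [9], [10].

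The closest work on the exchange of accuracy for robustness is [11]. It analyses leaky integrators with static generation and biased frequency measurements. Limitations caused by sensing errors are derived in [12], [13]. To our knowledge, the best accuracy compatible with unknown turbine time constants has not been determined for any of these sets of measurements.

We draw on three classical ideas. The reduction of a gain margin problem to an estimate for holomorphic maps into a slit plane is due to Tannenbaum [14]; see also [15]. Zero-free polydiscs arise in the theory of delay-independent stability [16]. Letting one actuator cancel the measured error of another goes back to Black's feedforward amplifier [17].

**Main contributions:** All results concern the linearized network, known lower bounds on damping, and finite-dimensional linear time-invariant controllers.

1. Among controllers that are stabilizing for all cascades of lags, we find the exact minimax frequency error for each set of measurements (Theorem 1). In particular, if inertias and lines are arbitrary, no centralized controller using frequency and generation measurements has a smaller worst-case error than a suitably tuned DADOC scheme.
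2. When bounds on inertia and reactance are known, a two-tier scheme brings the error from $\delta$ arbitrarily close to $\delta^2$. Two generators suffice, and further generators bring no improvement.
3. This improvement necessarily degrades the power allocation. We quantify the trade-off up to a constant factor (Theorem 2).
4. For $m\ge2$, the same powers of $\delta$ are forced by third order turbines with an unknown time constant (Theorem 3). If stability is required for only two specified turbine models, the bounds $\delta$ and $\delta^2$ still hold for a time average of the error (Theorem 4).

**Paper structure:** Section II fixes notation and Section III states the problem. Section IV presents the control schemes, and Section V gives the limits that apply to all controllers. Sections VI and VII contain a discussion and conclusions. Proofs are in the appendix.

## II. Preliminaries

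We write $\mathbb D$ for the open unit disc, $\mathbb C_+$ for the open right half-plane, $\mathbf 1$ for the vector of ones, $[g]$ for the diagonal matrix with diagonal $g$, and $x^\dagger$ for the conjugate transpose. Vector norms are Euclidean and matrix norms are induced. A linear system is *stable* if all its eigenvalues have negative real part.

We often use Hurwitz's theorem: on a connected open subset of $\mathbb C^k$, a locally uniform limit of zero-free holomorphic functions is either zero-free or identically zero.

## III. Problem Formulation

### A. Network model

Consider a connected network with bus set $N$ and generator buses $G=\{1,\dots,m\}\subseteq N$. We linearize the model of [1] at a point where all line angle differences are less than $\pi/2$ in magnitude. This gives

$$\dot\theta=\Pi\omega,\qquad M\dot\omega=p-p^L-\Lambda\omega-L\theta. \tag{1}$$

Here $\omega$ is the frequency deviation, $\theta\in\mathbf 1^\perp$ is the vector of angles, and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$. The matrix $L$ is a Laplacian with positive line weights. The diagonal matrices $M$ and $\Lambda$ satisfy $M_j>0$ on $G$, $M_j=0$ elsewhere, and $\Lambda_j>0$ everywhere. The generation $p$, called $p^M$ in [1], vanishes outside $G$ and is identified with a vector in $\mathbb R^m$. The total demand is $P=\mathbf 1^Tp^L$.

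As in [1], only lower bounds on the damping are known:

$$\Lambda_j>\beta_j>0\quad (j\in G),\qquad \beta=\sum_{j\in G}\beta_j.$$

Let $\mathcal N_\infty$ be the class of all such networks, with any number of load buses. Write $\Lambda_\Sigma$ and $M_\Sigma$ for the total damping and inertia. Let $X$ be the largest effective reactance between two buses, that is, the least constant such that $|x_i-x_j|^2\le X\,x^\dagger Lx$ for all $x,i,j$. For $0<\tau<\infty$, let $\mathcal N_\tau$ be the subclass on which $M_\Sigma/\beta\le\tau$ and $\beta X\le\tau$. Thus $\tau$ bounds the time scale of the network, and $\tau=\infty$ is the plug and play requirement of [1].

### B. Generation Dynamics

Generator $j$ has input $u_j$ and output $p_j$. It is a stable system with a strictly proper real rational transfer function $H_j$. Its static gain $K_j=H_j(0)$ lies within a factor $1\pm\delta$ of a known positive value, where $0<\delta<1$. After rescaling $u_j$,

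$$K_j\in[\kappa,1],\qquad \kappa=\frac{1-\delta}{1+\delta}.$$

We use two classes of turbines. The class $\mathcal L$ consists of the cascades of lags

$$H(s)=K\prod_{i=1}^n(1+T_is)^{-1},\qquad n\ge1,\quad T_i>0,\quad K\in[\kappa,1].$$

The larger class $\mathcal H$ consists of all turbines with $H(0)\in[\kappa,1]$ and $\|H\|_\infty\le1$.

### C. Optimal Generation Regulation

Generator $j$ has cost $\frac12q_jp_j^2$, with $q_j>0$. A given total is produced at least cost when the marginal costs $q_jp_j$ are equal. Generator $j$ then has the share $w_j=q_j^{-1}/\sum_iq_i^{-1}$.

### D. Problem Statement

A *controller* is any real finite-dimensional system

$$\dot\xi=A\xi+By,\qquad u=C\xi+Dy. \tag{2}$$

No communication constraint is imposed. The controller has type F if $y=\omega_G$, type FG if $y=(\omega_G,p)$, and type FGD if $y=(\omega_G,p,P)$. These types correspond to the measurement requirements of the DAPI, DADOC and Primal-Dual schemes compared in [1].

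**Definition 1.** A controller is *admissible* for a class of networks and a class of turbines if the closed loop is stable for every network and every choice of $H_1,\dots,H_m$ in these classes.

For an admissible controller, a constant demand with $P>0$ produces a unique equilibrium, with $\omega=\omega^*\mathbf 1$. Put $e=-\beta\omega^*$. Summing (1) gives

$$P=\mathbf 1^Tp^*+(\Lambda_\Sigma/\beta)\,e. \tag{3}$$

The *frequency error* and the *marginal cost spread* of the controller are

$$\mathcal E=\sup\frac{|e|}{P},\qquad \mathcal S=\sup\left(1-\frac{\min_jq_jp_j^*}{\max_jq_jp^*_j}\right),$$

with suprema over the networks and turbines in the given classes. We set $\mathcal S=1$ if some $p_j^*\le0$ occurs. Without control, $\mathcal E=1$.

*Problem:* For each type, find the infimum of $\mathcal E$ over admissible controllers. For type FG, determine also how small $\mathcal E$ and $\mathcal S$ can be simultaneously.

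**Remark 1.** The equations for $\omega^*$ and $p^*$ do not involve the line flows, so they are the same for the nonlinear model of [1]. Stability of the linearization at an equilibrium of that model gives local exponential stability, modulo a common rotation of the angles.

## IV. Control schemes

### A. The DADOC scheme with uncertain gains

Consider

$$\gamma_j\dot p^c_j=p_j-u_j-2\beta_j\omega_j+\sum_{i}\alpha_{ij}(p^c_i-p^c_j),\qquad u_j=2\beta_jp^c_j, \tag{4}$$

where $\gamma_j>0$ and the $\alpha_{ij}=\alpha_{ji}\geq 0$ are the weights of a connected communication graph on $G$. This is the scheme of [1] with $K_j$ replaced by its upper bound, with $k_{c,j}=k_{f,j}=2\beta_j$, and with the limiting value $k_{d,j}=0$.

**Proposition 1.** Scheme (4) is admissible for $(\mathcal N_\infty,\mathcal H)$, and $\mathcal E\le\delta$.

If $\beta_j=\beta w_j$ and all $K_j=1$, its equilibrium has nominal frequency and equal marginal costs, as in [1].

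### B. A two-tier scheme

Let $m\ge2$ and partition $G$ into nonempty sets $G_1,G_2$. For $j\in G_k$ put $\hat w_j=w_j/\sum_{i\in G_k}w_i$. Given $v\in[0,1]$, $\varrho\in(0,1)$ and $T>0$, define

$$\begin{aligned}
\hat P&=\sum_{j\in G}(p_j-\beta_j\omega_j),\\
r_j&=\begin{cases}\hat w_j(1-v)\hat P,& j\in G_1,\\ \hat w_j\big(\hat P-\sum_{i\in G_1}p_i\big),& j\in G_2,\end{cases}\\
T\dot u_j&=-u_j+\varrho\,(2r_j-p_j).
\end{aligned}\tag{5}$$

The signal $\hat P$ estimates the demand. The first tier is asked for a fixed fraction of it. The second tier is asked for whatever the first has not delivered.

**Proposition 2.** Let $\tau<\infty$ and $\delta'=(1-\varrho\kappa)/(1+\varrho\kappa)$. For all sufficiently large $T$, scheme (5) is admissible for $(\mathcal N_\tau,\mathcal H)$, and

$$\mathcal E\le\delta'\big(v+(1-v)\delta'\big).$$

If $v=\sum_{j\in G_2}w_j$, then also

$$\mathcal S\le\frac{\delta'}{v+(1-v)\delta'}.$$

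Note that $\delta'\to\delta$ as $\varrho\to1$, and that $T$ does not depend on the turbines.

### C. Schemes of types F and FGD

**Proposition 3.** The following schemes are admissible for $(\mathcal N_\infty,\mathcal H)$.

(a) The droop law $u_j=-\beta_j\omega_j$, for which $\mathcal E\le(1+\delta)/2$.

(b) The chain
$$\dot u_j=-u_j-p_j+\frac4{2-\delta}\Big(P-\sum_{i<j}p_i\Big),$$
for which $\mathcal E\le(\delta/(2-\delta))^m$.

## V. Performance limits

### A. Main results

**Theorem 1.** Let $0<\tau\le\infty$. The infimum of $\mathcal E$ over controllers (2) that are admissible for $(\mathcal N_\tau,\mathcal L)$ equals

1. $(1+\delta)/2$ for type F;
2. $\delta$ for type FG, if $\tau=\infty$ or $m=1$;
3. $\delta^2$ for type FG, if $\tau<\infty$ and $m\ge2$;
4. $\big(\delta/(2-\delta)\big)^m$ for type FGD.

The same values hold with $\mathcal H$ in place of $\mathcal L$.

Theorem 1 places no requirement on the allocation. The next result shows that a frequency error of order $\delta^2$ forces a spread of order one.

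**Theorem 2.** Let $m\ge2$ and $0<\tau\le\infty$. Every controller of type FG that is admissible for $(\mathcal N_\tau,\mathcal L)$ satisfies

$$\mathcal S\ge\frac\delta2,\qquad \mathcal E\,\mathcal S\ge\frac{\delta^2}{18}.$$

For $\tau<\infty$ the product bound is sharp up to the constant, since Proposition 2 gives $\mathcal E\mathcal S\le\delta'^2$ for every partition of $G$.

### B. Turbines of fixed order or bounded time constants

The powers of $\delta$ in Theorem 1 do not rely on cascades of unbounded length.

**Theorem 3.** Suppose a controller (2) stabilizes every network in $\mathcal N_\tau$ for the turbines $H_j=K_j(1+Ts)^{-3}$, for all $T>0$ and $K\in[\kappa,1]^m$. Define $\mathcal E$ over these systems. Then $\mathcal E\ge1/9$ for type F, $\mathcal E\ge\delta^2/31$ for type FG, and $\mathcal E\ge(\delta/9)^m$ for type FGD. For type FG and $\tau=\infty$, $\mathcal E\ge\delta/11$.

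When the time constants are bounded, a slow integrator may remove the steady state error. The next result applies to such controllers too. For $T,T_0>0$, consider a non-minimum-phase turbine and a first order turbine, both in $\mathcal H$:

$$H^\sharp(s)=\frac{1-Ts}{(1+Ts)(1+T_0s)},\qquad H^\flat(s)=\frac{\kappa}{1+T_0s}.$$

**Theorem 4.** Suppose a controller of type FG stabilizes every network in $\mathcal N_\tau$, both when all turbines equal $H^\sharp$ and when all equal $H^\flat$. With the turbines $H^\flat$, apply a unit step of demand at bus 1, starting from rest. Then, for $\sigma=\delta/T$,

$$\sup_{\mathcal N_\tau}\ \beta\int_0^\infty\sigma e^{-\sigma t}|\omega_1(t)|\,dt\ \ge\ \begin{cases}\delta^2,&\tau<\infty,\\ \delta,&\tau=\infty.\end{cases}$$

The averaging horizon $T/\delta$ is set by the turbine that might have been installed, however fast the actual turbine is.

## VI. Discussion

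### A. Comparison with existing literature

Table I turns the qualitative comparison of measurement requirements in [1, Table I] into a quantitative one.

| Measurements | Inertia and reactance | Minimax error | Value for $\delta=0.05$, $m=3$ |
|---|---|---|---|
| Frequency | bounded or arbitrary | $(1+\delta)/2$ | $0.525$ |
| Frequency, generation | arbitrary | $\delta$ | $0.05$ |
| Frequency, generation | bounded | $\delta^{\min(m,2)}$ | $0.0025$ |
| Frequency, generation, demand | bounded or arbitrary | $(\delta/(2-\delta))^m$ | $1.7\times10^{-5}$ |

*Table I. Best worst-case frequency error of linear controllers that are stabilizing for all cascades of lags.*

There is no conflict with [3], where the integral gain is chosen after the plant. Here one controller must serve a whole class of turbines, and Theorem 4 gives a cost of choosing the gain for the slowest member. In [11], generation is static and the offset can be made arbitrarily small by reducing the leak. Theorem 1(1) shows that unknown turbine lags remove this freedom from every linear controller that measures only frequency.

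### B. Applications of main results

The first and second order models of [1] lie in $\mathcal L$. The Power System Toolbox model considered there lies in $\mathcal H$ whenever $0\le T_3\le T_c$ and $0\le T_4\le T_5$. Proposition 1 therefore gives one tuning for any mixture of these models.

As an example of the trade-off, take eleven generators with equal costs, $\delta=0.05$ and $\tau<\infty$. Scheme (4) has $\mathcal E=0.05$. Scheme (5), with one generator in the second tier, $v=1/11$ and $\varrho$ close to one, guarantees $\mathcal E<0.007$ and $\mathcal S<0.37$.

The results have limits. Scheme (5) needs two network-wide sums, and we have not optimized its speed. The constants in Theorems 2 and 3 are not claimed to be sharp. The lower bounds do not cover nonlinear or time-varying controllers, such as adaptive low-gain integrators [18].

## VII. Conclusion

A linear secondary controller that tolerates arbitrary turbine lags cannot also remove the effect of uncertain turbine gains. We have computed the unavoidable frequency error exactly for three sets of measurements. With frequency and generation measurements, DADOC is minimax optimal when inertias and lines are arbitrary. Known bounds on these quantities allow two generators to square the error, at an unavoidable cost in the power allocation.

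## Appendix

We first give three auxiliary lemmas. Let $Z(s)$ be the transfer matrix of (1) from $p$ to $\omega_G$, and let $\beta_0=\min_j\beta_j$.

**Lemma 1.** Every network in $\mathcal N_\infty$ is stable. For $\operatorname{Re}s\ge0$, every solution $(\theta,\omega,p)e^{st}$ of (1) with $p^L=0$ satisfies

$$\sum_{j\in N}\Lambda_j|\omega_j|^2\le\operatorname{Re}\,\omega_G^\dagger p,\qquad \sum_{j\in N}(\Lambda_j+sM_j)\omega_j=\mathbf 1^Tp. \tag{A.1}$$

Moreover, $\|Z(s)\|\le1/\beta_0$ and

$$\Big\|Z(s)-\frac{\mathbf 1\mathbf 1^T}{\Lambda_\Sigma+sM_\Sigma}\Big\|^2\le2mX|s|\Big(\frac2{\beta_0}+\frac{|s|M_\Sigma}{\beta_0^2}\Big). \tag{A.2}$$

*Proof.* We have $(\Lambda+sM)\omega+L\theta=p$ and $\omega^\dagger L\theta=\bar s\,\theta^\dagger L\theta$. Multiplying the first equation by $\omega^\dagger$ and by $\mathbf 1^T$ gives (A.1). If $p=0$, then $\omega=0$ and $\theta=0$, which proves stability.

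In general, (A.1) gives $\|\omega_G\|\le\|p\|/\beta_0$ and $\sum\Lambda_j|\omega_j|^2\le\|p\|^2/\beta_0$. Hence

$$\omega^\dagger L\omega=|s|\,|\omega^\dagger L\theta|\le|s|\big(2/\beta_0+|s|M_\Sigma/\beta_0^2\big)\|p\|^2.$$

Since $\sum_j|\Lambda_j+sM_j|\le\sqrt2\,|\Lambda_\Sigma+sM_\Sigma|$, the identity in (A.1) yields

$$\Big|\omega_i-\frac{\mathbf 1^Tp}{\Lambda_\Sigma+sM_\Sigma}\Big|^2\le2\max_j|\omega_i-\omega_j|^2\le2X\,\omega^\dagger L\omega.$$

Summing over $i\in G$ proves (A.2). ∎

**Lemma 2.** Let $F$ be holomorphic on $\mathbb C_+$, real on $(0,\infty)$, and omit $(-\infty,0]$. Then $z^2F(z)$ is nondecreasing on $(0,\infty)$. If also $F(z)+x+\mu z\ne0$ for all $x,\mu>0$ and $z\in\mathbb C_+$, then $zF(z)$ is nondecreasing.

*Proof.* Let $k=2$ in the first case and $k=1$ in the second. On the open first quadrant, $\arg F>-\pi$. In the second case $\arg F\ge\arg z-\pi$, because $F(z)$ avoids the sector spanned by $-1$ and $-z$.

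In both cases, the bounded harmonic function $U=k\arg z+\arg F$ satisfies $U\ge2\arg z-\pi$. It thus has nonnegative lower limits on the positive imaginary axis, and it vanishes on the positive real axis. The maximum principle for bounded harmonic functions, with exceptional boundary points $0$ and $\infty$, gives $U\ge0$. On the real axis, the derivative of $\log(z^kF(z))$ equals the inward normal derivative of $U$, which is nonnegative. ∎

Let $B_\omega,B_p,D_\omega,D_p$ be the blocks of $B$ and $D$ that multiply $\omega_G$ and $p$. Define the polynomial

$$\chi(s,g,Z)=\det\begin{pmatrix}sI-A&-(B_p+B_\omega Z)\\-[g]C&I-[g](D_p+D_\omega Z)\end{pmatrix}.$$

The network and turbines are stable. A point $s$ with $\operatorname{Re}s\ge0$ is therefore a closed-loop eigenvalue exactly when there is a mode with $(\xi,p)\ne0$, that is, when $\chi(s,H(s),Z(s))=0$.

Since $\mathbf 1\mathbf 1^T$ has rank one,

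$$\chi(s,g,\mathbf 1\mathbf 1^T/\lambda)=d(s,g)+n(s,g)/\lambda$$

for real polynomials $d,n$ with $d(s,0)=\det(sI-A)$ and $n(s,0)=0$. By the matrix determinant lemma, where $d\neq0$, the ratio $-n/d$ is the gain from a common frequency deviation to total generation. We abbreviate $d(g)=d(0,g)$ and $n(g)=n(0,g)$, and set

$$f(g)=1+\frac{n(g)}{\beta\,d(g)}.$$

If $A$ is invertible, the controller at equilibrium reduces to

$$u=Rp+be+cP \tag{A.3}$$

for a real matrix $R$ and real vectors $b,c$. Here $c=0$ for types F and FG, and $R=0$ for type F. Taking a Schur complement gives

$$d(g)+\frac{n(g)}\lambda=\det(-A)\det(I-[g]R_\lambda),\qquad R_\lambda=R-\frac\beta\lambda b\mathbf 1^T. \tag{A.4}$$

In particular, whenever $d(g)\ne0$,

$$u=Rp+be,\quad p=[g]u\qquad\Longrightarrow\qquad\mathbf 1^Tp=(f(g)-1)e. \tag{A.5}$$

Every class $\mathcal N_\tau$ contains networks with any prescribed $\Lambda_\Sigma=\lambda>\beta$: take $N=G$, small inertias and strong lines. For types F and FG, equations (3) and (A.5) give $e=P/(f(K)+\lambda/\beta-1)$. Letting $\lambda\downarrow\beta$, we obtain

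$$\mathcal E\ge1/f(K)\quad\text{whenever }K\in[\kappa,1]^m,\ d(K)\ne0,\ f(K)>0. \tag{A.6}$$

**Lemma 3.** Let a controller of any type be admissible for $(\mathcal N_\tau,\mathcal L)$. Then $A$ is invertible, and $d$ and $d+n/\lambda$ are zero-free on $\mathbb D^m$ for all $\lambda>\beta$. If $0<h<1$ and $g\in\mathbb R^m$ satisfies $\max_j|g_j|\le(1-h)/(1+h)$, then

$$0<f(g)\le h^{-2}.$$

If $\tau=\infty$ or $m=1$, then $f(g)\le h^{-1}$.

*Proof.* Fix $\nu>0$. We first show that every $\zeta\in\mathbb D\setminus\{0\}$ equals $H(i\nu)$ for some $H\in\mathcal L$. A single lag of unit gain takes the values $e^{-i\phi}\cos\phi$, with $\phi\in(0,\pi/2)$. Choose $\Phi>\pi$ with $e^{-i\Phi}=\zeta/|\zeta|$. Then choose $k$ so large that $\Phi/k<\pi/2$ and $\cos^k(\Phi/k)>|\zeta|$. Starting from $k$ equal angles, increase one towards $\pi/2$ and decrease the others equally, keeping the sum $\Phi$. The product of the cosines tends to zero, so it passes through $|\zeta|$.

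It follows that, for every network in the class, $g\mapsto\chi(i\nu,g,Z(i\nu))$ is zero-free on $(\mathbb D\setminus\{0\})^m$. Its value at the origin is $\det(i\nu I-A)$, which is nonzero for all small $\nu>0$. Let any subset of the coordinates tend to zero and apply Hurwitz's theorem in the remaining ones. The limiting polynomial is nonzero at the origin, so it is zero-free on the corresponding product of punctured discs. Hence $\chi(i\nu,\cdot,Z(i\nu))$ is zero-free on all of $\mathbb D^m$.

Fix a network with $\Lambda_\Sigma=\lambda$ and let $\nu\to0$. The limit $d+n/\lambda$ is nonzero at $g=\mathbf 1$, by stability. It is therefore zero-free on $\mathbb D^m$. Taking $g=0$ shows that $A$ is invertible. Letting $\lambda\to\infty$ then shows that $d$ is zero-free. Thus $f$ is holomorphic on $\mathbb D^m$, satisfies $f(0)=1$, and omits $(-\infty,0)$. By the open mapping theorem it also omits $0$.

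If $\tau=\infty$, repeat the limit $\nu\to0$ with $M_\Sigma=\mu/\nu$, for fixed $\mu>0$. By (A.2), the limit is $d+n/(\lambda+i\mu)$. It is nonzero at the origin and hence zero-free. Conjugation gives the same for $\mu<0$. So $f$ omits the open left half-plane, and $\operatorname{Re}f>0$ by the open mapping theorem.

If $m=1$, then $f$ is constant or is a real Möbius map with no pole in $\mathbb D$. Its image is convex and symmetric about the real axis, so it contains the real part of each of its points. Again $\operatorname{Re}f>0$.

Finally, apply Lemma 2 to

$$F(z)=f\Big(\frac{1-z}{1+z}\cdot\frac{1+h}{1-h}\,g\Big),$$

for which $F(1)=1$ and $F(h)=f(g)$. ∎

*Proof of Proposition 1.* Let $L_c$ be the communication Laplacian. Consider a mode with $\operatorname{Re}s\ge0$, and put $x_j=p_j-u_j$. Since $|p_j|\le|u_j|$, we have $\operatorname{Re}\bar u_jx_j\le-|x_j|^2/2$. Multiply (4) by $\bar p^c_j=\bar u_j/(2\beta_j)$, sum the real parts, and add the inequality in (A.1). This gives

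$$\begin{aligned}\sum_{N}\Lambda_j|\omega_j|^2+p^{c\dagger}L_cp^c&\le\sum_G\Big(\operatorname{Re}\bar\omega_jx_j-\frac{|x_j|^2}{4\beta_j}\Big)\\&=\sum_G\Big(\beta_j|\omega_j|^2-\frac{|x_j-2\beta_j\omega_j|^2}{4\beta_j}\Big).\end{aligned}$$

As $\Lambda_j>\beta_j$, we obtain $\omega=0$, $p=u$, and $p^c\in\operatorname{span}\mathbf 1$. The identity in (A.1) gives $\mathbf 1^Tp=0$, so $p^c=p=0$. This proves admissibility.

At equilibrium,

$$(L_cp^c)_j+2\beta_j(1-K_j)p^c_j=2\beta_je/\beta.$$

If all $K_j=1$, summation gives $e=0$. Otherwise the matrix on the left is an irreducible nonsingular M-matrix, so its inverse is positive. Each $p_j$ then has the sign of $e$, and (3) shows that this sign is positive. Summing and using (3),

$$2e=\sum_j(1/K_j-1)p_j\le(1/\kappa-1)(P-e).$$

This rearranges to $e\le\delta P$. ∎

*Proof of Proposition 2.* For $\operatorname{Re}s\ge0$, put

$$g_j=\frac{\varrho H_j(s)}{1+Ts},\qquad h_j=\frac{1-g_j}{1+g_j},\qquad h^{(k)}=\sum_{j\in G_k}\hat w_jh_j.$$

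Since $|g_j|\le\varrho$, all $h_j$ and $h^{(k)}$ lie in a closed disc contained in $\mathbb C_+$ that depends only on $\varrho$.

In a mode of (5), $p_j=(1-h_j)r_j$. Hence $p=\psi(g)\hat P$, where $\psi$ is continuous, $\psi(0)=0$, and

$$\mathbf 1^T\psi=1-E,\qquad E=h^{(2)}\big(v+(1-v)h^{(1)}\big).$$

A nonzero mode has $\hat P\ne0$. The definition of $\hat P$ then requires

$$E+(\beta_1,\dots,\beta_m)Z(s)\psi=0. \tag{A.7}$$

The number $E$ is a product of two factors from compact subsets of $\mathbb C_+$. It therefore lies in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. If $Z(s)$ is replaced by $\mathbf 1\mathbf 1^T/\Lambda_\Sigma$, the left side of (A.7) becomes $t+(1-t)E$, with $t=\beta/\Lambda_\Sigma$. This is bounded away from zero, uniformly for $t\in[0,1]$.

By (A.2) and $M_\Sigma\le\beta\tau$, the difference $Z(s)-\mathbf 1\mathbf 1^T/\Lambda_\Sigma$ tends to zero with $s$, uniformly on $\mathcal N_\tau$. So there is $s_0>0$, independent of $T$, the network and the turbines, such that (A.7) fails for $|s|\le s_0$.

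For $|s|>s_0$ we have $|g_j|\le1/(Ts_0)$. Thus $\psi\to0$ and $E\to1$ uniformly as $T\to\infty$, while $\|Z\|\le1/\beta_0$. For large $T$, (A.7) fails here too. This proves admissibility.

At equilibrium, $0<h_j\le\delta'$ and $e=E\hat P$. Equation (3) gives $0<\hat P\le P$, which proves the bound on $\mathcal E$. If $v=\sum_{G_2}w_j$, then for every $j$,

$$1-\delta'\le\frac{p_j}{w_j\hat P}\le\frac{v+(1-v)\delta'}v.$$

Since $q_jw_j$ does not depend on $j$, the bound on $\mathcal S$ follows. ∎

*Proof of Proposition 3.* (a) In a mode with $\operatorname{Re}s\ge0$ we have $|p_j|\le\beta_j|\omega_j|$, so (A.1) forces $\omega=0$ and $p=0$. At equilibrium, (3) gives $e>0$ and $P\ge(1+\kappa)e$. Finally, $1/(1+\kappa)=(1+\delta)/2$.

(b) The closed loop is block triangular. Each local loop has return difference $1+H_j(s)/(1+s)$. This is nonzero on the closed right half-plane, since its second term is positive at $s=0$ and has modulus below one elsewhere. At equilibrium, generator $j$ multiplies the remaining imbalance $P-\sum_{i<j}p_i$ by

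$$1-\frac4{2-\delta}\,\frac{K_j}{1+K_j}.$$

Since $K_j/(1+K_j)\in[(1-\delta)/2,1/2]$, this factor has modulus at most $\delta/(2-\delta)$. Now use (3). ∎

*Proof of Theorem 1.* The upper bounds for $\mathcal H$ follow from Propositions 1–3, with $v=0$ and $\varrho\to1$ in Proposition 2. Since $\mathcal L\subset\mathcal H$, it remains to prove the lower bounds for $\mathcal L$.

For type FG, apply Lemma 3 with $g=\kappa\mathbf 1$ and $h=\delta$, and use (A.6). This gives parts 2 and 3.

For type F, $f(t\mathbf 1)=1+t\,\mathbf 1^Tb$ is positive for $-1<t<1$. Hence $\mathbf 1^Tb\le1$ and $f(\kappa\mathbf 1)\le1+\kappa$. Part 1 follows from (A.6).

For type FGD, fix $\Lambda_\Sigma=\lambda$. Eliminating $e$ from (3) and (A.3) gives $u=R_\lambda p+c'P$ for some vector $c'$. By Lemma 3 and (A.4), $R_\lambda$ has spectral radius at most one. Put $x_j=1/K_j$. The matrix determinant lemma gives

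$$\frac{\lambda e}{\beta P}=1-\frac{\mathbf 1^Tp}P=\frac{\tilde Q(x)}{Q(x)},$$

where $Q(x)=\det([x]-R_\lambda)$ and $\tilde Q(x)=\det([x]-R_\lambda-c'\mathbf 1^T)$.

Both polynomials are affine in each $x_j$, and their coefficient of $x_1\cdots x_m$ is one. The alternating sum of $\tilde Q$ over the vertices of the box $[1,1/\kappa]^m$ therefore has modulus $(1/\kappa-1)^m$. By stability, $Q$ has constant sign on the box. Its mean over the vertices is its value at the centre $\bar x\mathbf 1$, where $2\bar x=1+1/\kappa$. Consequently,

$$(1/\kappa-1)^m\le\frac\lambda\beta\,\mathcal E\,2^m|Q(\bar x\mathbf 1)|\le\frac\lambda\beta\,\mathcal E\,(2\bar x+2)^m. \tag{A.8}$$

Let $\lambda\downarrow\beta$. Since $(1-\kappa)/(1+3\kappa)=\delta/(2-\delta)$, part 4 follows. ∎

*Proof of Theorem 2.* If $\mathcal S=1$, the claims follow from Theorem 1. Otherwise all equilibrium outputs are positive. Put $a=(1-\mathcal S)^2$ and $\Delta=1-a\le2\mathcal S$. Any two equilibrium outputs $p,p'$ satisfy

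$$\frac{p_i/p_j}{p'_i/p'_j}\ge a\qquad\text{for all }i,j. \tag{A.9}$$

*Step 1: $\Delta\ge\delta$.* Fix $K_j=\kappa$ for $j\ge3$. Since $d(0,0,\kappa,\dots,\kappa)\ne0$, these generators can be eliminated from (A.3). This leaves a relation $u=\tilde Rp+\tilde be$ for the first two generators, with $\tilde b\ne0$. By Lemma 3, $\det(I-[g]\tilde R)$ is zero-free on $\mathbb D^2$. In particular, $|\tilde R_{11}|,|\tilde R_{22}|\le1$.

For $x_j=1/K_j\in(1,1/\kappa]$, Cramer's rule gives $p_1/p_2=N_1(x_2)/N_2(x_1)$, where

$$N_1=\tilde b_1(x_2-\tilde R_{22})+\tilde R_{12}\tilde b_2,\qquad N_2=\tilde b_2(x_1-\tilde R_{11})+\tilde R_{21}\tilde b_1.$$

We claim that one of $N_1,N_2$ is nonconstant and has its root in $[-1,1]$. This is immediate if $\tilde b_1=0$ or $\tilde b_2=0$. Otherwise both have real roots. At the point $x$ formed from these roots, $\operatorname{adj}([x]-\tilde R)\tilde b=0$, so $\det([x]-\tilde R)=0$. This is impossible when both $|x_j|>1$, which proves the claim.

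By symmetry, suppose $N_2$ has the root $x^0\in[-1,1]$. Move $x_1$ from $1/\kappa$ towards $1$, keeping $x_2$ fixed. In the limit, $p_2/p_1$ is multiplied by

$$\frac{1-x^0}{1/\kappa-x^0}\le\frac2{1/\kappa+1}=1-\delta.$$

By (A.9), $a\le1-\delta$. Hence $\Delta\ge\delta$ and $\mathcal S\ge\delta/2$.

*Step 2: extrapolation beyond the gain interval.* Fix a network. Let $(p^-,e^-)$ and $(p^+,e^+)$ be the equilibria for $K=\kappa\mathbf 1$ and $K=\mathbf 1$, scaled so that $\mathbf 1^Tp^\pm=1$. Lemma 3 shows that $e>0$ at the equilibrium for $K=t\mathbf 1$, whenever $\kappa\le t<1$. Thus $e^->0$, and $e^+\ge0$ by continuity.

The ratios $a_j=p_j^+/p_j^-$ satisfy $\min a_j\le1\le\max a_j$. So (A.9) gives $a\le a_j\le1/a$. For $\ell\in[0,a]$, define

$$p=p^--\ell p^+,\qquad u=p^-/\kappa-\ell p^+,\qquad e=e^--\ell e^+.$$

By linearity, $u=Rp+be$. Also $p=[g]u$, with

$$g_j=\frac{1-\ell a_j}{1/\kappa-\ell a_j}\in[0,\kappa].$$

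Hence (A.5) gives $(f(g)-1)e=1-\ell>0$. In particular, $e$ does not vanish for $\ell\in[0,a]$, so $0<e\le e^-$.

At $\ell=a$,

$$\frac{1-g_j}{1+g_j}=\frac\delta{1-(1-\delta)aa_j}\ge h:=\frac\delta{1-(1-\delta)a^2},$$

and $0<h<1$. Lemma 3 gives $f(g)\le h^{-2}$, so $e^-\ge\Delta h^2/(1-h^2)$. By (A.5) and (A.6),

$$\mathcal E\ge\frac{e^-}{1+e^-}\ge\Delta h^2.$$

Step 1 gives $1-(1-\delta)a^2\le1-a^3\le3\Delta$. Therefore $\mathcal E\ge\delta^2/(9\Delta)\ge\delta^2/(18\mathcal S)$. ∎

*Proof of Theorem 3.* We first show that $A$ is invertible. Fix a network and put $\varphi(s,t)=\chi(s,t\mathbf 1,Z(s))$. This function is holomorphic near $s=0$ and polynomial in $t$. We have $\varphi(s,0)=\det(sI-A)\not\equiv0$, and $\varphi(0,1)\ne0$ by stability.

Suppose $\det A=0$. Then $\varphi(0,0)=0$, and Puiseux's theorem gives a branch of zeros

$$t(s)=c_0s^\alpha(1+o(1)),\qquad c_0\ne0,\quad\alpha>0,$$

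holomorphic for small $s\in\mathbb C_+$. Put $s=\varepsilon z$ and $T=\varepsilon^{-1-\alpha/3}$. As $\varepsilon\to0$,

$$t(s)(1+Ts)^3\to c_0z^{3+\alpha}$$

locally uniformly on $\mathbb C_+$. The limit is nonconstant and takes the value $1$ there. By Hurwitz's theorem, for small $\varepsilon$ the equation $t(s)=(1+Ts)^{-3}$ has a solution in $\mathbb C_+$. This contradicts stability, so $A$ is invertible.

Now put $s=z/T$ and let $T\to\infty$. Hurwitz's theorem shows that $d+n/\lambda$, and then $d$, is nonzero at $g=(1+z)^{-3}\mathbf 1$ for all $z\in\mathbb C_+$ and $\lambda>\beta$. Neither function vanishes identically, since both tend to $\det(-A)$ as $z\to\infty$. If $\tau=\infty$, taking $M_\Sigma=\mu T$ and using (A.2) gives the same conclusion with $\lambda+\mu z$ in place of $\lambda$. Thus Lemma 2 applies to

$$F(z)=f\big((1+z)^{-3}\mathbf 1\big),$$

with exponent $k=2$ in general and $k=1$ when $\tau=\infty$.

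The values $(1+z)^{-3}$, $z\in\mathbb C_+$, cover $0<|t|<1/8$. So $f(t\mathbf 1)$ is holomorphic and omits $(-\infty,0]$ on $|t|<1/8$. Applying Lemma 2 to $f\big(\frac{1-z}{8(1+z)}\mathbf 1\big)$ at $z=19/35$ gives

$$F(2)=f(\mathbf 1/27)\le(35/19)^2<3.4.$$

Hence $F(2\delta/3)\le3.4\,(3/\delta)^k$. Since $(1+2\delta/3)^{-3}\ge\exp(-2\delta)\ge\kappa$, (A.6) proves both claims for type FG.

For type F, positivity of $1+t\,\mathbf 1^Tb$ on $(-1/8,1/8)$ gives $\mathbf 1^Tb\le8$. So $0<f(\kappa\mathbf 1)\le9$, and (A.6) applies.

For type FGD, (A.4) shows that $R_\lambda$ has spectral radius at most $8$. The argument for (A.8), with $2\bar x+16$ in place of $2\bar x+2$, gives $\mathcal E\ge(\delta/(9-8\delta))^m\geq(\delta/9)^m$. ∎

*Proof of Theorem 4.* Write $d^\sharp(s)=d(s,H^\sharp(s)\mathbf 1)$, and define $n^\sharp$ in the same way. Since $H^\sharp(1/T)=0$, stability gives $d^\sharp(1/T)=\det(I/T-A)\ne0$. Also $n^\sharp(1/T)=0$.

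Choose networks with $\Lambda_\Sigma=\lambda$, $X\to0$ and $M_\Sigma\to\mu$. The value $\mu=0$ is possible for every $\tau$, and any $\mu\ge0$ is possible when $\tau=\infty$. By (A.2) and Hurwitz's theorem, $d^\sharp+n^\sharp/(\lambda+\mu s)$ is zero-free on $\mathbb C_+$. Letting $\lambda\to\infty$ shows that $d^\sharp$ is zero-free too.

Lemma 2 therefore applies to $F=1+n^\sharp/(\beta d^\sharp)$, which satisfies $F(1/T)=1$. We obtain $0<F(\sigma)\le\delta^{-k}$, with $k=2$ in general and $k=1$ when $\tau=\infty$.

Now observe that $H^\flat(\sigma)=H^\sharp(\sigma)$. The Laplace transformed closed-loop equations at $s=\sigma$ are thus the same for both turbines. Along the above networks with $\mu=0$, they converge to a nonsingular system. Writing $\hat\omega_1$ for the Laplace transform of the step response, it follows that

$$\beta\sigma\hat\omega_1(\sigma)\to-\frac1{F(\sigma)+\lambda/\beta-1}.$$

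Finally, $|\hat\omega_1(\sigma)|\le\int_0^\infty e^{-\sigma t}|\omega_1(t)|\,dt$. Letting $\lambda\downarrow\beta$ completes the proof. ∎
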